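# Band-Limited Policy Programming: Solving Long-Horizon POMDPs Without Covering the Belief Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proposes Band-Limited Policy Programming, a POMDP solver whose discretisation error does not accumulate as observations arrive. With $n$ hidden states and effective horizon $H$, guarantees based on covering numbers call for $(H/\varepsilon)^{\Theta(n)}$ beliefs in the worst case. We prove that, if the hidden state is static or evolves deterministically, an $\varepsilon$-optimal policy can be read off one linear programme whose size is *independent of the horizon*. For an arbitrary POMDP, $H$ is replaced by $(1+L)\log(nH)$, where $L$ is the expected discounted number of changes of the hidden state under an optimal policy. Neither result assumes mixing or an informative sensor. Two lower bounds complete the picture. Point-based representations need $\Omega(H^{(n-1)/2})$ vectors even for a static hidden state and constant accuracy. Under the Exponential Time Hypothesis, the exponent of $L$ must grow linearly with $n$.

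## 1 Introduction

An autonomous system must often act while it is still learning a few important facts: which goal a person has, which component has failed, or which model describes its surroundings. Partially Observable Markov Decision Processes (POMDPs) capture such problems. Guarantees for general-purpose solvers usually rest on covering the reachable beliefs by finitely many points [Lovejoy, 1991; Pineau et al., 2003; Hsu et al., 2007].

The difficulty is that the cover must be refined as the horizon grows. Rounding a belief by $\delta$ can cost $\delta$ at each of $H$ steps, so these guarantees take $\delta\approx\varepsilon/H$. The horizon is then raised to the dimension of the belief space.

Recently, Kim and Kurniawati [2025] adapted Dynamic Policy Programming [Azar et al., 2012] to POMDPs, so that *sampling* errors are averaged over iterations. Their bound retains the full *discretisation* term $\delta H$, and they identify the size of the cover as the obstacle to their synchronous scheme. It is natural to ask whether this second error has to accumulate. Their rescue scenario suggests where to look: a mission lasts about 150 steps, yet the environment changes only three times.

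The aim of this paper is to show that the discretisation error need only be paid at the start and when the hidden state changes. In logarithmic coordinates, Bayes' rule is a translation, and translations commute with convolution. A single random perturbation of the prior therefore removes all high frequencies from the distribution of beliefs at *every* later time. The remaining frequencies obey finitely many linear equations exactly.

Our contribution is Band-Limited Policy Programming (BLPP), which optimises over these equations (Sect. 3.1).

- For static or deterministic hidden states, it finds an $\varepsilon$-optimal policy in time $(n/\varepsilon)^{O(n)}$ times a fixed polynomial in the input length, with the discount written in binary (Theorem 1). The same bound holds for the undiscounted value (Corollary 1).
- For arbitrary POMDPs, the factor is $((1+L)\log(nH)/\varepsilon)^{O(n)}$ (Theorem 2).
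- Explicit controllers and point-based $\alpha$-vector sets cannot match the first result (Theorem 3). The dependence on $L$ in the second is conditionally necessary (Theorem 4).

All proofs are in the Supplementary Material, which follows the references.

## 2 Background and Related Work

### 2.1 POMDP Preliminaries

We use the mixed-observability formulation [Ong et al., 2010]. A state is a pair $(x,s)$, where $x\in\mathcal X$ is visible and $s\in[n]=\{1,\dots,n\}$ is hidden. An ordinary POMDP has $|\mathcal X|=1$. The set $\mathcal X$, the actions $\mathcal A$ and the observations $\mathcal O$ are finite.

The entry $M_{xao}(s,s')$ of the matrix $M_{xao}$ is the probability that action $a$ in state $(x,s)$ produces observation $o$ and hidden state $s'$. The next visible state $x'$ is determined by $(x,a,o)$, which loses no generality since $o$ may include it. Rewards are given by vectors $R_{xa}\in[0,1]^n$. The process starts at $x_0$ with $s_0\sim b_0$.

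Policies may be randomised and history-dependent. For a discount $\gamma$, put $H=1/(1-\gamma)$ and
$$
V^\pi=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tR_{x_ta_t}(s_t),\qquad
L^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t\,\mathbf 1[s_{t+1}\ne s_t].
$$
Thus $V^\pi\in[0,1]$ and $L^\pi\le H$. Let $V^*=\sup_\pi V^\pi$. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$.

The POMDP is *static* if every $M_{xao}$ is diagonal. It is *posterior-deterministic* if every row of every $M_{xao}$ has at most one non-zero entry. In the latter case, $s_t$ is a function of $s_0$ that the agent can compute from its history. Appending this function to $x$ gives an equivalent static POMDP with $n^n|\mathcal X|$ visible states. In both classes, the visible dynamics and the observations may be arbitrarily noisy.

For running times, the data are rational and $|\mathcal P|$ denotes their total bit-length, including $\gamma$. We assume $n\ge2$, $H\ge2$ and $0<\varepsilon\le1/2$. Exponentials, logarithms and inequalities of vectors are taken coordinatewise.

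### 2.2 Covering Numbers and the Horizon

In our normalisation, the standard loss for a $\delta$-cover in the 1-norm is $O(\delta H)$ [Pineau et al., 2003; Hsu et al., 2007; Kim and Kurniawati, 2025]. In the worst case, accuracy $\varepsilon$ then requires a cover with on the order of $|\mathcal X|(H/\varepsilon)^{n-1}$ points, for fixed $n$. Smith and Simmons [2005] permit coarser spacing at beliefs that are reached late, but not within the first $H$ steps. Quasipolynomial algorithms exist under observability or decodability assumptions [Golowich et al., 2022; Dobson et al., 2026]. Our sensors may be arbitrarily weak.

### 2.3 Static Hidden States and Smoothing

Static POMDPs are also called latent or multiple-environment MDPs [Raskin and Sankur, 2014; Kwon et al., 2021]. Undiscounted values cannot be approximated for general POMDPs [Madani et al., 2003]. Approximation procedures are known for static models [Chatterjee et al., 2025; Bordais and Raskin, 2026] and for reachability in posterior-deterministic ones [Fijalkow et al., 2026]. We know of no earlier algorithm, discounted or undiscounted, with running time $F(n,\varepsilon)\operatorname{poly}(|\mathcal P|)$ for either class.

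Our ingredients have precedents.

- Enforcing flow conservation against finitely many test functions is the dual form of approximate linear programming [de Farias and Van Roy, 2003]. Moment relaxations have recently been applied to POMDPs [arXiv:2612.24089].
- Krylov [2000] smooths solutions of Bellman equations by averaging their translates.
- The Fourier multipliers in Sect. 3.2 are essentially Hellinger transforms of statistical experiments [Le Cam, 1986].
- Li and Deshpande [2011] use short Fourier expansions for non-adaptive utility maximisation.

What is new here is a relaxation whose solutions round to *exact* flows, together with its horizon-free analysis.

## 3 BLPP

BLPP keeps a vector of log-weights on a torus. It first chooses how this vector moves after each observation. It then optimises the choice of actions as a function of the vector.

### 3.1 Flows over Log-Weights

Let $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^n$, with points represented in $[-\Lambda/2,\Lambda/2)^n$. A *shift system* has finitely many *sites* $y$, an initial site $y_0$ and an initial position $v_0$. Each site has its own finite set $\mathcal J(y)$ of *moves*. A move $j$ has a bounded measurable payoff $\psi_j:\mathbb T\to\mathbb R$ and finitely many outcomes $o$. Each outcome has a weight $p_{jo}>0$, a shift $\ell_{jo}\in\mathbb R^n$ and a target site $y_{jo}$.

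A *flow from $\nu$* is a family of finite non-negative measures $\mu_j$ on $\mathbb T$ such that, for every site $y$,
$$
\sum_{j\in\mathcal J(y)}\mu_j=\mathbf 1[y=y_0]\,\nu+\gamma\sum_{(j,o):\,y_{jo}=y}p_{jo}\,\mu_j*\delta_{\ell_{jo}}. \tag{1}
$$
Here $*$ is convolution and $\delta_\ell$ is a unit mass at $\ell$.

Any history-dependent choice of moves induces a flow from $\delta_{v_0}$, provided the total mass is finite. A path with $t$ outcomes contributes $\gamma^t$ times the probability of its moves times the product of its weights. This mass is placed at the initial position plus the sum of the path's shifts. We write $\tilde v_t\in\mathbb R^n$ for that point before reduction modulo $\Lambda$.

Write $\hat\mu(k)=\int e^{-2\pi i k\cdot v/\Lambda}\mu(dv)$ for $k\in\mathbb Z^n$, and consider the probability density
$$
K(v)\propto\prod_{s=1}^n\cos^{2N}(\pi v_s/\Lambda).
$$
It is *band-limited*: $\hat K(k)=0$ whenever $\|k\|_\infty>N$. Let $\xi$ have density $K*K$. Given $\sigma,\eta\in(0,1)$, take the least $N$ with $2n(2N+1)e^{-2N\sigma^2/\Lambda^2}\le\eta$. This $N$ is polynomial in $\Lambda/\sigma$ and $\log(n/\eta)$.

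Let $G\subset\mathbb T$ be the regular grid with $2N+1$ points per coordinate. Our linear programme optimises over non-negative measures $m_j$ on $G$ whose combined mass is at most $3H$:
$$
\begin{aligned}
\text{maximise}\quad&\sum_j\sum_{g\in G}m_j(g)\,(\psi_j*K)(g)\\
\text{subject to}\quad&\sum_{j\in\mathcal J(y)}\hat m_j(k)=\mathbf 1[y=y_0]\,\hat K(k)\,e^{-2\pi i k\cdot v_0/\Lambda}
+\gamma\sum_{(j,o):\,y_{jo}=y}p_{jo}\,e^{-2\pi i k\cdot\ell_{jo}/\Lambda}\,\hat m_j(k)
\end{aligned}\tag{2}
$$
for all $y$ and all $\|k\|_\infty\le N$. Denote the optimum by $\hat V$. An optimal solution defines the rule
$$
\hat\pi(j\mid y,v)\propto f_j(v):=\sum_{g\in G}m_j(g)K(v-g),\qquad j\in\mathcal J(y), \tag{3}
$$
which is taken to be uniform if all these numbers vanish.

**Proposition 1.** *We have $\Pr(\|\xi\|_\infty>\sigma)\le\eta$. If $\mu$ is any flow from $\delta_{v_0}$ of mass at most $3H$, then (2) is feasible and the following hold.*

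*(a) $\hat V\ge\mathbb E_\xi\sum_j\int\psi_j(v+\xi)\,\mu_j(dv)$.*

*(b) $\hat V\le\mathbb E_\xi W(y_0,v_0+\xi)$ for every bounded measurable $W$ satisfying*
$$
W(y,v)\ge\sum_{j\in\mathcal J(y)}\hat\pi(j\mid y,v)\Big[\psi_j(v)+\gamma\sum_op_{jo}W(y_{jo},v+\ell_{jo})\Big]. \tag{4}
$$

*Proof.* See Supplementary Material A. ∎

Neither inequality has a per-step error, even if the shifts are far smaller than the grid spacing.

### 3.2 Horizon-Free Scheme

Consider a static POMDP, and write $P_s(o)=M_{xao}(s,s)$ when $x$ and $a$ are clear. Log-likelihoods are unbounded, so we must prevent a refuted hypothesis from wrapping around the torus and appearing likely again. We allow hypotheses to be discarded, and we measure the remaining likelihoods against their geometric mean. One coordinate can then become very negative only if some coordinate becomes very positive, which a martingale inequality makes unlikely.

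Set
$$
\sigma=\frac{\varepsilon}{10},\quad\theta=\frac\sigma n,\quad\tau=\log\frac1\theta,\quad B=e^{5n\tau},\quad\Lambda=20n^2\tau,\quad\eta=\frac\theta B .
$$
A site is a pair $(x,S)$, where the non-empty set $S\subseteq[n]$ lists the *active* hypotheses. A move is a pair $j=(a,U)$ with $\emptyset\ne U\subseteq S$. Its outcomes are the observations with $\max_{s\in U}P_s(o)>0$. For each of them let
$$
U_o=\Big\{s\in U:P_s(o)\ge\theta^2\max_{s'\in U}P_{s'}(o)\Big\},\qquad \bar p_o=\prod_{s\in U_o}P_s(o)^{1/|U_o|}.
$$
The target site is $(x',U_o)$. The weight and shift are
$$
p_{jo}=\begin{cases}\bar p_o&\text{if }U_o=U,\\ \bar p_o/(2n)&\text{otherwise,}\end{cases}
\qquad
\ell_{jo}(s)=\begin{cases}\log\big(P_s(o)/p_{jo}\big)&\text{if }s\in U_o,\\0&\text{otherwise.}\end{cases}
$$
The payoff is
$$
\psi_j(v)=(1-\gamma)\sum_{s\in U}R_{xa}(s)\min\{e^{v_s},B\}.
$$
The initial site is $(x_0,S_0)$ with $S_0=\{s:b_0(s)\ge\theta\}$. The position $v_0$ equals $\log b_0$ on $S_0$ and zero elsewhere.

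The resulting policy, also denoted $\hat\pi$, starts from $v_0+\xi$, draws moves by (3), and applies the shift of each observation it receives.

**Theorem 1.** *For every static or posterior-deterministic POMDP, programme (2) has at most*
$$
|\mathcal X||\mathcal A|\,(n/\varepsilon)^{O(n)}
$$
*variables and constraints, whatever the value of $\gamma$. The policy $\hat\pi$ is $\varepsilon$-optimal and $|\hat V-V^*|\le\varepsilon$. Computing the policy, and executing each of its steps, takes time $(n/\varepsilon)^{O(n)}\operatorname{poly}(|\mathcal P|)$, where the degree of the polynomial is absolute.*

*Proof.* See Supplementary Material B and E. ∎

The horizon enters only through the number of digits of $\gamma$. We can therefore afford horizons long enough to reach the undiscounted limit.

**Corollary 1.** *For the same POMDPs, $\lim_{\gamma\uparrow1}V^*$ can be approximated within $\varepsilon$ in time $(n/\varepsilon)^{O(n)}\operatorname{poly}(|\mathcal P|)$. In particular, so can the optimal probability of reaching an absorbing goal.*

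*Proof.* See Supplementary Material C. ∎

### 3.3 Scheme for Evolving Hidden States

For a general POMDP, the belief update is no longer a translation. We approximate it by one near a declared *centre* $c$. The approximation is exact on the diagonal of $M_{xao}$, so its error is charged only to changes of the hidden state.

Set
$$
\sigma=\frac\varepsilon{10},\quad r=2\sigma,\quad Q=e^5n^2,\quad\theta=\eta=\frac{\sigma}{3HQ},\quad\tau=\log\frac1\theta,\quad\Lambda=2\tau+8 .
$$
Let $M^{[\lambda]}$ be the matrix $M$ with its off-diagonal entries multiplied by $e^{-\lambda}$. Sites are visible states. A move is a pair $j=(a,c)$ with $c\in\sigma\mathbb Z^n\cap[-\tau-2,2]^n$. For each $o$ with $M_{xao}\ne0$, the target is $x'$ and
$$
z_{jo}=e^cM_{xao}^{[2r]},\qquad p_{jo}=\|z_{jo}\|_1,\qquad\ell_{jo}=\log\big(z_{jo}/p_{jo}+\theta\mathbf 1\big)-c,
$$
where $e^c$ is a row vector. The payoff penalises the use of a distant centre:
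$$
\psi_j(v)=\begin{cases}(1-\gamma)\langle e^v,R_{xa}\rangle-Q\theta&\text{if }\|v-c\|_\infty\le r,\\-Q&\text{otherwise.}\end{cases}
$$
The system starts at $x_0$ with $v_0=\log(b_0+\theta\mathbf 1)$.

**Theorem 2.** *For every POMDP, the resulting policy satisfies*
$$
V^{\hat\pi}\ge V^\pi-\varepsilon(1+L^\pi)\qquad\text{for all policies }\pi .
$$
*Computing it, and executing each of its steps, takes time $(\log(nH)/\varepsilon)^{O(n)}\operatorname{poly}(|\mathcal P|)$. Hence, given $L$ such that some optimal policy has $L^\pi\le L$, an $\varepsilon$-optimal policy and an $\varepsilon$-approximation of $V^*$ can be computed in time*
$$
\Big(\frac{(1+L)\log(nH)}{\varepsilon}\Big)^{O(n)}\operatorname{poly}(|\mathcal P|).
$$

*Proof.* See Supplementary Material D and E. ∎

If hidden states are never revisited, as in change detection or irreversible degradation, one may take $L=n-1$. If the POMDP discretises a continuous-time model with fixed discount rate and bounded hidden jump rates, then $L$ stays bounded as the time step shrinks. In both cases, the size of the programme grows only polylogarithmically with $H$ for fixed $n$.

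### 3.4 Algorithm: BLPP

Both schemes are executed in the same way.

> **Algorithm 1: BLPP**
>
> **Input:** a POMDP and an accuracy $\varepsilon$
>
> 1. Build the shift system of Sect. 3.2 or Sect. 3.3, and solve (2).
> 2. Draw $\xi\sim K*K$ once. Set $(y,v)\gets(y_0,v_0+\xi)$.
> 3. **while** steps remain **do**
> 4. &emsp;Draw a move $j$ by (3) and perform its action.
> 5. &emsp;Receive $o$ and set $(y,v)\gets(y_{jo},\,v+\ell_{jo}\bmod\Lambda)$.
> 6. **end while**

An observation that is not an outcome of $j$ can occur only after the true hypothesis has been discarded. The policy then acts arbitrarily.

The position $v$ is never rounded to $G$. The grid only holds the coefficients of the rule (3), and this is why BLPP escapes the first lower bound below.

## 4 Lower Bounds

### 4.1 Problem Scenarios

**Weak Sensor.** The hidden state is static and uniform on $[n]$, and $|\mathcal X|=1$. Fix $\kappa\in(0,1/2]$ and put $\beta=\kappa/\sqrt H$. Regardless of the action, the observation $o\in[n]$ has probability
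$$
P_s(o)=(1-\beta)/n+\beta\,\mathbf 1[o=s].
$$
An action is a forecast $a$ from a finite Euclidean $\kappa^{3/2}$-net of the probability simplex. The reward is the quadratic score $1-\frac12\|\mathbf e_s-a\|_2^2$ [Brier, 1950], where $\mathbf e_s$ is the $s$-th unit vector. The numbers of states, actions and observations do not depend on $H$.

**Repeated Audit.** Take a simple graph on $[q]$ with at least one edge, and an integer $2\le k\le q$. The hidden state is $(I,z)\in[k]\times\{0,1\}$. Each round begins with a fresh uniform $I$ and lasts $k+1$ steps.

1. For $i=1,\dots,k$, the agent names a vertex $u_i$ and its score falls by $2(u_i/q)^2/k^2$. If $I=i$, the bit $z$ is secretly redrawn with mean $u_i/q$.
2. A uniformly random pair $i<j$ is announced, and the agent names an ordered edge $(u_i',u_j')$.
3. The state $(I,z)$ is disclosed. If $I\in\{i,j\}$, the score changes by $2zu'_I/q-(u'_I/q)^2$.

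The visible state holds the time, the total score and the announced pair. Put $\Delta=1/(k^3q^2)$, $T=54/\Delta^2$ and $H=20T(k+1)$. After $T$ rounds, the agent receives reward 1 forever if its score exceeds $-T\Delta/2$. All other rewards are zero.

### 4.2 Results and Discussion

A *controller of width $m$* keeps a node $z_t\in[m]$. It draws $a_t$ from a distribution depending on $(t,z_t)$, and $z_{t+1}$ from one depending on $(t,z_t,a_t,o_{t+1})$. It thus has randomness and a clock for free.

**Theorem 3.** *For each $n\ge2$ there is $\kappa>0$ such that, for every integer $H\ge2$, every $\kappa^3$-optimal controller for Weak Sensor has width at least $\frac14(\kappa^2H)^{(n-1)/2}$.*

*Proof.* See Supplementary Material F. ∎

An $\alpha$-vector built by point-based backups from zero is the truncated value of a controller, whose width is the number of vectors kept per stage. Such a solver therefore needs $\Omega(H^{(n-1)/2})$ vectors before its value estimate is accurate, wherever it places its beliefs. The bound also applies to any policy that tracks its belief by projection onto a finite cover. For fixed $n$, BLPP solves these instances in time polynomial in $\log H$ (take $\kappa$ rational and $H$ a square).

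For two hypotheses, finite-memory lower bounds go back to Hellman and Cover [1970], and polynomial width bounds are known for the coin problem [Braverman et al., 2020; 2021]. Our proof instead uses a weak-type singular integral estimate to show that a measure is spread out, an idea found in De Philippis and Rindler [2016].

**Theorem 4.** *Unless the Exponential Time Hypothesis (ETH) fails, no algorithm approximates $V^*$ within $1/3$ for all POMDPs of Sect. 2.1 in time $F(n)(|\mathcal P|H)^{o(n)}$, for any computable $F$.*

*Proof.* See Supplementary Material G. ∎

Since $L^\pi\le H$, the factor $(1+L)^{O(n)}$ in Theorem 2 cannot be reduced to $(1+L)^{o(n)}$, even at constant accuracy.

## 5 Summary

This paper presents BLPP, which solves static and posterior-deterministic POMDPs through a linear programme of horizon-independent size. For general POMDPs, up to logarithms, the quantity raised to the dimension is the number of hidden changes. Explicit controllers cannot achieve this, and under ETH the dependence on the number of changes is unavoidable.

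The guarantees require an explicit model. The constants in the exponents have not been optimised, and no experiments are reported. Theorem 4 also uses a large visible state space. Whether the dependence on $L$ can be removed when the *total* number of states is fixed remains open.

## References

- M. G. Azar, V. Gómez and H. J. Kappen. Dynamic policy programming. *JMLR*, 2012.
- B. Bordais and J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. Preprint, 2026.
- M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.
- J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.
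- K. Chatterjee, L. Doyen, J.-F. Raskin and O. Sankur. The value problem for multiple-environment MDPs with parity objective. *ICALP*, 2025.
- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics*, 2016.
- O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
- E. B. Fabes and N. M. Rivière. Singular integrals with mixed homogeneity. *Studia Mathematica*, 1966.
- N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez and P. Vandenhove. Computing the reachability value of posterior-deterministic POMDPs. Preprint, 2026.
- N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.
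- D. Hsu, W. S. Lee and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.
- E. Kim and H. Kurniawati. Partially observable reference policy programming: Solving POMDPs sans numerical optimisation. arXiv:2507.12186, 2025.
- N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 2000.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.
- W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.
- O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
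- S. C. W. Ong, S. W. Png, D. Hsu and W. S. Lee. Planning under uncertainty for robotic tasks with mixed observability. *IJRR*, 2010.
- J. Pineau, G. Gordon and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*, 2003.
- J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. *FSTTCS*, 2014.
- T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. *UAI*, 2005.
- E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
- Weighted Moment-SoS approach to POMDPs with polynomial data: Duality and convergence. arXiv:2612.24089, 2026.

## Supplementary Material

### A. Proof of Proposition 1

The mean of $\cos^{2N}$ over a period is $\binom{2N}{N}4^{-N}\ge1/(2N+1)$, and $\cos^2u\le e^{-u^2}$ for $|u|\le\pi/2$. A coordinate of a draw from $K$ therefore exceeds $\sigma/2$ in absolute value with probability at most $(2N+1)e^{-N\pi^2\sigma^2/(4\Lambda^2)}$. Since $\xi$ is a sum of two draws, a union bound over $2n$ coordinates proves the tail estimate.

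(a) The density of $\mu_j*K$ is a non-negative trigonometric polynomial of degree at most $N$ in each coordinate. Define
$$
m_j(g)=\frac{\Lambda^n}{|G|}(\mu_j*K)(g).
$$
Quadrature on $G$ is exact up to degree $2N$ in each coordinate. Hence $\hat m_j(k)=\hat\mu_j(k)\hat K(k)$ for $\|k\|_\infty\le N$.

The case $k=0$ shows that $m$ and $\mu$ have the same mass. Multiplying the Fourier transform of (1) by $\hat K(k)$ shows that $m$ satisfies the equations in (2). Finally, $m_j*K=\mu_j*K*K$, because all their Fourier coefficients agree. As $K$ is even, the objective at $m$ is $\sum_j\int\psi_j\,d(m_j*K)$, which is the right-hand side of (a).

(b) Let $m$ be optimal, so that $f_j=m_j*K$. Multiply the equations in (2) by $\hat K(k)$. The resulting equations also hold for $\|k\|_\infty>N$, where both sides vanish. Thus $f$ satisfies (1) exactly, with $\nu$ the law of $v_0+\xi$.

Multiply (4) by $\sum_{j\in\mathcal J(y)}f_j(v)$, integrate and sum over $y$. This gives
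$$
\sum_y\sum_{j\in\mathcal J(y)}\int W(y,v)f_j(v)\,dv\ \ge\ \hat V+\gamma\sum_{j,o}p_{jo}\int W(y_{jo},v+\ell_{jo})f_j(v)\,dv .
$$
By (1), the left-hand side minus the last term equals $\mathbb E_\xi W(y_0,v_0+\xi)$. ∎

### B. Proof of Theorem 1

By Sect. 2.1, we may assume that the POMDP is static. There are at most $3^n|\mathcal X||\mathcal A|$ moves, and $N$ is polynomial in $n/\varepsilon$. This gives the size bound. We work here in exact arithmetic, and treat precision and running time in Part E.

The construction has three properties. First, $p_{jo}\le|U|^{-1}\sum_{s\in U}P_s(o)$. This follows from the AM–GM inequality if $U_o=U$, and from $p_{jo}\le\max_{s\in U}P_s(o)/(2n)$ otherwise. Hence
$$
\sum_op_{jo}\le1. \tag{5}
$$
Second, the mean of $\ell_{jo}$ over $U_o$ is $0$ if $U_o=U$ and $\log(2n)$ otherwise. In particular,
$$
\sum_s\ell_{jo}(s)\ge0. \tag{6}
$$
Third, if $s$ is still active after $t$ outcomes, the shifts telescope:
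$$
\Big(\prod_{i<t}p_{j_io_{i+1}}\Big)e^{\tilde v_t(s)}=e^{\tilde v_0(s)}\prod_{i<t}M_{x_ia_io_{i+1}}(s,s). \tag{7}
$$

**Step 1: $\hat V\ge V^*-3\sigma$.** Fix a policy $\pi$. Start at $v_0$, choose actions by $\pi$, and use the discarding rule
$$
U=\Big\{s\in S:\tilde v_t(s)\ge\max_{s'\in S}\tilde v_t(s')-\tau\Big\}. \tag{8}
$$
By (5), the induced flow $\mu$ has mass at most $H$. By (7), the numbers $e^{\tilde v_t(s)}$ are proportional to the posterior on the active set.

A hypothesis has posterior probability at most $\theta$ at the moment it is discarded. This is immediate at the start and under (8). For $s\in U\setminus U_o$, compare $s$ with the member of $U$ that maximises the likelihood of $o$. Their posterior ratio is at most $e^\tau$ before $o$ is seen, and at most $e^\tau\theta^2=\theta$ afterwards.

Each hypothesis is discarded at most once, at a stopping time. The true one is therefore discarded with probability at most $n\theta=\sigma$. Consequently, by (7), the payoff of $\mu$ would be at least $V^\pi-\sigma$ if $\min\{e^{v_s},B\}$ were replaced by $e^{\tilde v_t(s)}$.

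We next bound the active coordinates. Their spread is at most $\tau$ after (8), and at most $3\tau$ after a shift. Their mean starts in $[-\tau,0]$ and changes only when hypotheses are discarded. It changes by at most $3\tau$ under (8), and by at most $\tau+\log(2n)\le2\tau$ when $U_o\ne U$. There are at most $n-1$ such events. Every active coordinate therefore satisfies
$$
|\tilde v_t(s)|\le\tau+3(n-1)\tau+3\tau\le4n\tau. \tag{9}
$$
When $\|\xi\|_\infty\le\sigma$, the active coordinates of $\tilde v_t+\xi$ neither wrap around the torus nor reach the cap $B$. Payoffs are non-negative, so Proposition 1(a) gives$$
\hat V\ge(1-\eta)e^{-\sigma}\max\{V^\pi-\sigma,0\}\ge V^\pi-3\sigma .
$$

**Step 2: $\hat V\le V^{\hat\pi}+4\sigma$.** Consider an auxiliary Markov chain that starts at $\tilde v_0=v_0+\xi$ and chooses moves by (3). It draws outcome $o$ with probability $p_{jo}$ and is killed with the remaining probability, which (5) permits.

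Its expected discounted payoff, as a function of the starting site and position, lies in $[0,nB]$ and satisfies (4) with equality. By Proposition 1(b), $\hat V$ is at most the chain's expected discounted payoff.

Let $S_t$ be the active set, taken to be empty after killing. For each $s$, the process $\mathbf 1[s\in S_t]e^{\tilde v_t(s)}$ is a non-negative supermartingale, because
$$
\sum_{o:\,s\in U_o}p_{jo}e^{\ell_{jo}(s)}=\sum_{o:\,s\in U_o}P_s(o)\le1 .
$$
Inactive coordinates do not move. Call a run *bad* if $\|\xi\|_\infty>\sigma$ or if some coordinate of $\tilde v_t$ ever exceeds $8n\tau$. By the maximal inequality, a run is bad with probability at most $\eta+ne^{\sigma-8n\tau}$. Each run pays at most $nB$, so bad runs contribute at most
$$
nB\big(\eta+ne^{\sigma-8n\tau}\big)\le\sigma+n^2e^\sigma\theta^3\le2\sigma .
$$

On any other run, (6) gives $\sum_s\tilde v_t(s)\ge-n(\tau+\sigma)$. All coordinates are at most $8n\tau$, so each is at least
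$$
-n(\tau+\sigma)-8n(n-1)\tau\ge-\Lambda/2 .
$$
Such a run never wraps around the torus, and it has $e^{\tilde v_0(s)}\le e^\sigma b_0(s)$ for $s\in S_0$.

Given $\xi$ and the preceding moves and observations, the chain and the policy $\hat\pi$ choose moves with the same probabilities. Identity (7) therefore bounds the contribution of these runs by $e^\sigma V^{\hat\pi}$. Hence $\hat V\le e^\sigma V^{\hat\pi}+2\sigma\le V^{\hat\pi}+4\sigma$.

Together, the two steps give $V^{\hat\pi}\ge V^*-7\sigma$ and $|\hat V-V^*|\le4\sigma$. ∎

### C. Proof of Corollary 1

Again reduce to a static POMDP. Below, $\operatorname{poly}$ is a polynomial in its bit-length without the discount.

Apply rule (8), which does not depend on $\gamma$. Call a move *informative* if the distributions $P_s$, $s\in U$, are not all equal. For such a move, (5) improves to $\sum_op_{jo}\le1-\rho$ with $\rho=2^{-\operatorname{poly}}$. Indeed, if some $U_o\ne U$, then $p_{jo}$ is at most half the corresponding arithmetic mean. Otherwise, the arithmetic mean exceeds the geometric mean by at least $(\sqrt{\max}-\sqrt{\min})^2/n$, where the extremes are over $P_s(o)$, $s\in U$.

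By (7) and (9), under any policy, the probability that the true hypothesis survives $T$ informative moves is at most $nB(1-\rho)^T$. Take $T=\lceil\rho^{-1}\log(nB/\sigma)\rceil$. Modify the problem so that rewards cease once the true hypothesis is discarded or $T$ informative moves have been made. This lowers every policy's value by at most $2\sigma$, for every discount.

Uninformative moves leave the active set and its relative weights unchanged. For fixed weights of total mass one, and $i$ informative moves remaining, the modified problem is therefore an MDP on $\mathcal X$. In it, each informative action leads to an absorbing state. The reward there is the expected optimal continuation value with $i-1$ moves remaining, a number in $[0,1]$.

Let $P$ be the transition matrix of a stationary deterministic policy of this MDP, and let $P^*$ be its Cesàro limit. The matrix $Z=(I-P+P^*)^{-1}$ has entries of polynomial bit-length, and
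$$
(1-\gamma)(I-\gamma P)^{-1}-P^*=(1-\gamma)(I-\gamma P)^{-1}(I-P)Z .
$$
Since $\|(I-\gamma P)^{-1}(I-P)\|_\infty\le2$, the right-hand side has norm at most $2^{\operatorname{poly}}/H$.

For fixed rewards, the optimal values at two horizons exceeding $H_0$ thus differ by at most $2^{\operatorname{poly}}/H_0$. Optimal values are also 1-Lipschitz in the absorbing rewards. By induction on $i$, the original optimal values at the two horizons differ by at most $2\sigma+T2^{\operatorname{poly}}/H_0$.

This is at most $3\sigma$ for a computable $H_0$ with $\log H_0=\operatorname{poly}+O(\log(1/\varepsilon))$. As $\varepsilon$ is arbitrary, the limit exists. Solving (2) at horizon $H_0$ approximates it within $7\sigma$, plus the numerical error $\sigma$ of Part E.

For reachability, give reward 1 at the absorbing goal. Discounted values then increase to reaching probabilities as $\gamma\uparrow1$, and this monotone limit commutes with the supremum over policies. ∎

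### D. Proof of Theorem 2

Both $N$ and the number of centres per coordinate are polynomial in $\tau/\sigma$. The programme therefore has $|\mathcal X||\mathcal A|(\log(nH)/\varepsilon)^{O(n)}$ variables and constraints.

Fix a move $j=(a,c)$ and omit the indices $x,a,j$. We have $\sum_op_o\le\|e^c\|_1\le e^2n$. Suppose that $\|v-c\|_\infty\le r$, and put $d=v-c$. Coordinate $s'$ of $p_oe^{v+\ell_o}$ equals
$$
\sum_se^{v_s}M_o^{[2r]}(s,s')\,e^{d_{s'}-d_s}+\theta p_oe^{d_{s'}} .
$$
The factor $e^{d_{s'}-d_s}$ is exactly 1 on the diagonal, and lies in $[e^{-2r},e^{2r}]$ elsewhere. Thus
$$
e^vM_o^{[4r]}\ \le\ p_oe^{v+\ell_o}\ \le\ e^vM_o+\theta e^rp_o\mathbf 1. \tag{10}
$$
Moreover, $v+\ell_o\in[-\tau-1,1]^n$ and $\|e^{v+\ell_o}\|_1\ge e^{-r}$. The initial position has these two properties as well.

**Step 1: $\hat V\ge V^\pi-8\sigma L^\pi-4\sigma$.** Start at $v_0$, choose actions by $\pi$, and always choose a centre within $\sigma$ of the current position. This is possible because all positions lie in $[-\tau-1,1]^n$. The upper bound in (10) gives
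$$
\sum_op_o\|e^{v+\ell_o}\|_1\le(1+n\theta e^{2r})\|e^v\|_1\le\Big(1+\frac1{2H}\Big)\|e^v\|_1 .
$$
The induced flow therefore has mass at most
$$
e^r(1+n\theta)\sum_t\gamma^t\Big(1+\frac1{2H}\Big)^t\le3H .
$$

Let $C_t$ count the changes of the hidden state during the first $t$ transitions. Then $(1-\gamma)\sum_t\gamma^t\mathbb E^\pi C_t\le L^\pi$. If $\|\xi\|_\infty\le\sigma$, every translated position remains within $r$ of its centre. Iterating the lower bound in (10) shows that the translated flow pays at least
$$
e^{-\sigma}(1-\gamma)\sum_t\gamma^t\,\mathbb E^\pi\big[e^{-4rC_t}R_{x_ta_t}(s_t)\big]-3HQ\theta\ \ge\ V^\pi-8\sigma L^\pi-2\sigma .
$$
For any other $\xi$, it pays at least $-3HQ$. Since $\eta(1+3HQ)\le2\sigma$, Proposition 1(a) proves the claim.

**Step 2: $\hat V\le V^{\hat\pi}+4\sigma$.** Let $\alpha(x,v)\in[0,1]^n$ list the true values of Algorithm 1, started at $(x,v)$, for each hidden state. It satisfies
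$$
\alpha(x,v)=\sum_{j=(a,c)}\hat\pi(j\mid x,v)\Big[(1-\gamma)R_{xa}+\gamma\sum_oM_{xao}\,\alpha(x',v+\ell_{jo})\Big]. \tag{11}
$$
Define $W(x,v)=\langle\min\{e^v,e^3\},\alpha(x,v)\rangle\in[0,e^3n]$. To verify (4), take the inner product of (11) with $\min\{e^v,e^3\}$ and compare move by move.

- If $\|v-c\|_\infty\le r$, the cap has no effect at $v$ or at $v+\ell_o$. By (10), replacing $e^vM_o$ with $p_oe^{v+\ell_o}$ adds at most $\theta e^rn\sum_op_o\le Q\theta$. This is the amount subtracted in $\psi_j$.
- Otherwise, the bracket in (4) is at most $-Q+(e^2n)(e^3n)=0$, whereas the corresponding term from (11) is non-negative.

Proposition 1(b) now gives
$$
\hat V\le e^\sigma(V^{\hat\pi}+n\theta)+\eta e^3n\le V^{\hat\pi}+4\sigma .
$$

Combining the steps, $V^{\hat\pi}\ge V^\pi-8\sigma(1+L^\pi)$. If $\pi$ is optimal with $L^\pi\le L$, they also give $|\hat V-V^*|\le8\sigma(1+L)$. Replacing $\varepsilon$ by $\varepsilon/(1+L)$ proves the final assertion, subject to Part E. ∎

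### E. Finite Precision and Running Time

In both schemes, $\psi_j$ is a sum of $O(n)$ products of piecewise exponential functions of one coordinate. The objective coefficients in (2) therefore reduce to one-dimensional integrals with closed forms. Every coefficient can be computed to $q$ bits in time polynomial in $q$, $N$ and $|\mathcal P|$.

Round the coefficients to $q$ bits and allow a violation of $2^{-q/2}$ in each real equation. Since the mass is at most $3H$, for $q\ge2\log_2(3H+1)$ every originally feasible point remains feasible. Conversely, every newly feasible point violates each original real equation by at most $2^{1-q/2}$. The objective changes by at most $3H2^{-q}$.

Solve this rational programme in polynomial time, and add a uniform density of mass $2^{-q/2}$ to each $f_j$. The residual in (1) is then a trigonometric polynomial. Its total variation is at most the sum of the moduli of its Fourier coefficients. The proof of Proposition 1(b) still applies, with an additional error of $\sup|W|$ times the total residual, plus the change in the objective.

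All these errors are at most $2^{-q/2}$ times a polynomial in $H$, the size of the programme, $\sup|W|$ and $\sup|\psi_j|$. A value of $q$ polynomial in $|\mathcal P|$ and $\log(1/\varepsilon)$ makes their sum at most $\sigma/2$.

The added density bounds the denominator of (3) from below. The rule is therefore Lipschitz in $v$, with a constant whose logarithm is polynomial in the same quantities. Polynomially many bits for $\xi$, the shifts and the move probabilities then reproduce the first $\lceil H\log(4/\sigma)\rceil$ steps within total variation $\sigma/4$. The later steps are worth at most $\sigma/4$.

The total numerical loss is at most $\sigma$, which fits within the margins left in Parts B–D. ∎

### F. Proof of Theorem 3

Put $d=n-1$. Constants $C$ and $c_0$ depend only on $n$, and $|\cdot|$ is the Euclidean norm.

We use one classical estimate. Let $\Gamma_t$ be the heat kernel of $\partial_t-\frac1{2n}\Delta$ on $\mathbb R^d$, and put $\mathcal T_{ij}g(t)=\int_0^t\partial_{ij}\Gamma_{t-t'}*g(t')\,dt'$. This operator is of weak type $(1,1)$:
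$$
\operatorname{vol}\{(t,y):|\mathcal T_{ij}g(t,y)|>\lambda\}\le C\|g\|_{L^1}/\lambda\qquad\text{for all }\lambda>0. \tag{12}
$$
This is the parabolic Calderón–Zygmund theorem [Fabes and Rivière, 1966; Stein, 1993, Ch. I].

**Step 1: a good controller forgets little.** Write $P_b(o)=\sum_sb_sP_s(o)\ge1/(2n)$. Observation $o$ changes a belief $b$ by $\beta b_o(\mathbf e_o-b)/P_b(o)$. This increment is centred, has norm at most $C\beta$, and has covariance $\beta^2\Sigma(b)$, where
$$
\Sigma(b)=\sum_o\frac{b_o^2\,(\mathbf e_o-b)(\mathbf e_o-b)^\top}{P_b(o)} .
$$
The function $\Sigma$ and its first two derivatives are bounded by $C$. At the uniform belief $u$, it equals $I/n$ on the tangent space of the simplex, which we identify with $\mathbb R^d$.

Fix a $\kappa^3$-optimal controller of width $m$. Let $b_t$ be the posterior given all observations, $p_t$ the posterior given $z_t$, and $q_t$ the posterior given $(z_{t-1},o_t)$. Then $\mathbb E[b_t\mid z_t]=\mathbb E[q_t\mid z_t]=p_t$. Define
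$$
D_t=\mathbb E|b_t-p_t|^2,\qquad\omega_t=\mathbb E|q_t-p_t|^2 .
$$
Relative to forecasting $b_t$, the controller loses at least $D_t/2$ at step $t$. Rounding $b_t$ to the action net loses at most $\kappa^3/2$. Hence $(1-\gamma)\sum_t\gamma^tD_t\le3\kappa^3$.

By orthogonality and a second-order Taylor expansion of $\operatorname{tr}\Sigma$ about $p_{t-1}$,
$$
\begin{aligned}
D_t-\omega_t&=\mathbb E|b_t|^2-\mathbb E|q_t|^2\\
&=D_{t-1}+\beta^2\,\mathbb E[\operatorname{tr}\Sigma(b_{t-1})-\operatorname{tr}\Sigma(p_{t-1})]\ \ge\ (1-C/H)D_{t-1}.
\end{aligned}
$$
Multiplying by $\gamma^t$ and summing gives $\sum_{t\ge1}\gamma^t\omega_t\le(C/H)\sum_t\gamma^tD_t$. Since $\gamma^t\ge1/4$ for $t\le H$,
$$
\sum_{t=1}^H\omega_t\le C\kappa^3. \tag{13}
$$
Also, $\mathbb E|p_t-u|^2\le\mathbb E|b_t-u|^2\le C\kappa^2$ for $t\le H$.

**Step 2: its beliefs nearly solve the heat equation.** Set
$$
Y_t=\frac{p_t-u}{\kappa},\qquad\chi_t=\frac{q_{t+1}-p_t}{\kappa},\qquad\zeta_t=\frac{q_t-p_t}{\kappa}.
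$$
Then $Y_t+\chi_t=Y_{t+1}+\zeta_{t+1}$, and both $\chi_t$ and $\zeta_t$ are centred given $Y_t$. Furthermore, $|\chi_t|\le C/\sqrt H$, and the conditional covariance of $\chi_t$ is $\Sigma(p_t)/H$.

Let $\rho=1/(\kappa\sqrt H)$. The theorem is trivial if $\rho>1$. Otherwise, choose a smooth probability density $\varphi$ supported in the ball of radius $\rho$, with $\|\nabla^k\varphi\|_1\le C\rho^{-k}$ for $k=1,2$. Put $F_t(y)=\mathbb E\varphi(y-Y_t)$.

For any increment $\chi$ centred given $Y$, Taylor's formula gives
$$
\mathbb E\varphi(y-Y-\chi)-\mathbb E\varphi(y-Y)=\sum_{i,j}\partial_{ij}A_{ij}(y),\qquad
A_{ij}(y)=\mathbb E\int_0^1(1-w)\chi_i\chi_j\,\varphi(y-Y-w\chi)\,dw .
$$
For $(Y_{t+1},\zeta_{t+1})$, we have $\|A_{ij}\|_1\le\omega_{t+1}/\kappa^2$. For $(Y_t,\chi_t)$ with $t<H$, we have
$$
\Big\|A_{ij}-\frac{\mathbf 1[i=j]}{2nH}F_t\Big\|_1\le\frac{C\kappa}{H}.
$$
Indeed, removing $w\chi_t$ from the argument of $\varphi$ costs $CH^{-3/2}/\rho=C\kappa/H$. Replacing $\Sigma(p_t)$ by $\Sigma(u)$ then costs $C\,\mathbb E|p_t-u|/H\le C\kappa/H$.

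The same Taylor formula, with the derivatives placed on $\varphi$, gives
$$
\|F_{t+1}-F_t\|_1\le C\rho^{-2}\big(1/H+\omega_{t+1}/\kappa^2\big)=C(\kappa^2+H\omega_{t+1}).
$$
Define $F$ on $[0,1]\times\mathbb R^d$ by $F(t/H,\cdot)=F_t$ and linear interpolation in time. Subtracting the two expansions, and using the last bound to replace $F_t$ by $F$, we obtain
$$
\Big(\partial_t-\frac1{2n}\Delta\Big)F=\sum_{i,j}\partial_{ij}E_{ij},\qquad F(0,\cdot)=\varphi .
$$
By (13), the space-time norms satisfy
$$
\|E_{ij}\|_{L^1}\le C\Big(\kappa+\kappa^{-2}\sum_{t=1}^H\omega_t\Big)\le C\kappa .
$$

**Step 3: its beliefs fill a set of constant volume.** The functions above are smooth and compactly supported in space. Duhamel's formula therefore gives
$$
F(t,\cdot)=\Gamma_t*\varphi+\sum_{i,j}\mathcal T_{ij}E_{ij}(t).
$$
On the cylinder $[1/2,1]\times\{|y|\le1\}$, the first term is at least some $2c_0>0$. By (12), the sum exceeds $c_0$ in absolute value on a set of volume at most $C\kappa$.

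Choose $\kappa$, depending only on $n$, so that this is at most half the volume of the cylinder. At some time, $F$ is then positive on at least half of the unit ball. But at each time $F$ is supported on at most $2m$ balls of radius $\rho$. Hence $2m\rho^d\ge1/2$, which is the claimed bound. ∎

### G. Proof of Theorem 4

Under ETH, deciding whether a $q$-vertex graph has a $k$-clique cannot be done in time $F(k)q^{o(k)}$ for any computable $F$ [Chen et al., 2006].

Consider Repeated Audit, which has $n=2k$. Scores are multiples of $1/(k^2q^2)$, and each round contributes a number in $[-2,1]$. Both $|\mathcal P|$ and $H$ are therefore polynomial in $q$.

The agent learns nothing about $(I,z)$ before its disclosure. Conditional on the history up to and including its choice of edge, the expected score in item 3 is
$$
\frac1{kq^2}\sum_{l\in\{i,j\}}\big[u_l^2-(u_l-u_l')^2\big].
$$
Each index belongs to the random pair with probability $2/k$. The terms $u_l^2$ thus cancel the charges in item 1 in expectation. Conditional on the earlier rounds, the expected score of a round is
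$$
-\frac1{kq^2}\,\mathbb E\big[(u_i-u_i')^2+(u_j-u_j')^2\big].
$$

If a $k$-clique exists, naming it and answering consistently gives expectation zero. Otherwise, every tuple $(u_1,\dots,u_k)$ contains a pair that is not an edge. That pair is announced with probability at least $1/k^2$, so the expectation is at most $-\Delta$ under every policy.

By the Azuma–Hoeffding inequality, the total score deviates from the sum of these conditional means by $T\Delta/2$, in a given direction, with probability at most $e^{-T\Delta^2/18}=e^{-3}<0.05$. Moreover, $\gamma^{T(k+1)}\ge0.95$. Hence $V^*\ge0.9$ if a $k$-clique exists, and $V^*\le0.05$ otherwise.

An algorithm as in the theorem would distinguish these cases in time $F'(k)q^{o(k)}$ for a computable $F'$, contradicting ETH. ∎
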